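# Learning phases of neural networks: When the Reconstruction Loss Turns, and by How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

While a classifier is trained, the loss of reconstructing its inputs from its outputs tends to fall and then rise. Existing theorems cover single-layer networks on two specific datasets. We determine the three regimes of this curve up to constant factors, for data consisting of a majority and a few contradicting samples. The result holds in any dimension and for nonlinear two-layer networks of any width. On the dataset of Schneider (2022), the loss falls at every step for order $\sqrt n$ iterations, where $\log(n)/8$ was claimed, and it turns at iteration $n^{1/2+o(1)}$. For softmax outputs we remove the data model altogether: the fall and rise occur for every distribution outside an explicit degenerate case. This extends to deep residual networks that fit their data and, for single-layer networks on Gaussian inputs, to arbitrary nonlinear decoders.

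## 1 Introduction

What a neural network retains about its input has been disputed since the information bottleneck was applied to deep learning (Tishby & Zaslavsky, 2015; Shwartz-Ziv & Tishby, 2017; Saxe et al., 2019). Schneider (2022) measured retention by the loss of a decoder that reconstructs the input. In his experiments this loss falls while the weights approach class prototypes, and rises afterwards.

His main theorem concerns a single-layer network and $n$ points in the plane, of which a fraction $n^{-1/2}$ contradicts the rest. It states that the loss decreases for iterations $t\in[1500,\log(n)/8]$ and increases after some unspecified later time. The strongest subsequent result we know is due to Schneider & Prabhushankar (2024). They quantify a fall and rise for the softmax outputs of a single-layer network, on data with two distinct points per class.

We strengthen both results. First, we consider an arbitrary minority of mass $p$ that is misclassified by the prototype but can be fitted through a feature of strength $b$. We show that the excess reconstruction loss decays like $1/\log^2t$, then grows like $t^2$, and levels off at time $\log(1/p)/(b^2p)$ (Theorem 2.9). The upper and lower bounds match, with constants independent of dimension and width.

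Second, we show that softmax outputs need no minority for the loss to rise (Theorem 3.4). Early in training, the class means act as the *encoder*. Near a stationary point, they span the optimal *decoder*. The first arrangement reconstructs at least as well as orthogonal projection onto the class means, and the second at most as well.

We report no new experiments. The two analyses come first, followed by related work and conclusions.

## 2 Theoretical analysis: a majority and a few

Fix $K\ge2$, and let $\varepsilon>0$ be sufficiently small in terms of $K$. In this section, $c$, $C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ are positive and depend only on $K$. They may change between occurrences, and they remain valid when $\varepsilon$ is decreased.

### 2.1 Model and Definitions

**Data:** The label $y$ is uniform on $\{\pm1\}$. The input is $x=yz$, where $z\in\mathbb R^d$, $d\ge2$, is independent of $y$. The distribution may be that of a finite dataset. The *prototype* is a unit vector $m$, and we write $v^\perp=v-(m\cdot v)m$. With probability $1-p$, the vector $z=m+\xi$ belongs to the *majority*. With probability $p>0$, it belongs to the *minority*.

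**Assumption 2.1 (Data).**

1. The noise satisfies $E\xi=0$ and $|\xi|\le\sigma$. For some $\nu>0$, we have $E(v\cdot\xi)^2\le K\nu^2|v|^2$ for all $v$, and $E(v\cdot\xi)^2\ge\nu^2|v|^2$ for $v\perp m$.
2. There are $b\in(0,1]$ and a unit vector $f\perp m$ such that every minority point satisfies
$$-K\le m\cdot z\le-1/K,\qquad |z^\perp|\le Kb,\qquad f\cdot z\ge b.$$

The minority is otherwise arbitrary. The condition on $f$ quantifies linear separability. Indeed, a separator $w$ has $w\cdot m>0$, and hence $w^\perp\cdot z>0$ on the minority.

**Network:** For fixed signs $a_j$ and trainable weights $V=(v_1,\dots,v_h)$, the output is
$$o(x)=\frac1h\sum_{j=1}^h a_j\,\phi(a_jv_j\cdot x),\qquad \phi(s)=s+\psi(s).$$
Here $\psi$ is even and $C^2$, with $|\psi'|\le\beta\le1-1/K$, $|\psi''|\le K$ and $|s\psi'(s)-\psi(s)|\le K$. The choice $\psi=\beta\log\cosh$ gives a smooth leaky ReLU. The choice $h=1$, $\psi=0$ gives the *single-layer network*.

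The output splits into a linear and an even part:
$$o(x)=w\cdot x+r(x),\qquad w=\frac1h\sum_jv_j,\qquad r(x)=\frac1h\sum_ja_j\psi(v_j\cdot x).$$

**Assumption 2.2 (Weight Initialization).** Let $\Lambda=\log(1/p)$. For some $\omega\in(0,\Lambda]$ and all $j$, we have $|v_j(0)|\le K$ and $|v_j^\perp(0)|\le\omega$.

**Assumption 2.3 (Data Parameters).** Let $\delta=\min\{b,\omega/\Lambda\}$. Then $\sigma\le\varepsilon\delta$ and $p\le\nu^2\delta^2$. If $\psi\ne0$, then also $E(m\cdot\xi)^2\le K\nu^2\delta^2$.

Since $\omega$ is only an upper bound, choosing it proportional to $\Lambda$ admits noise that does not shrink with $p$.

**Loss and optimization:** The margin of a sample is $\mu=y\,o(x)=w\cdot z+y\,r(z)$. The loss is $L=E\ell(\mu)$, where $\ell(\mu)=\log(1+e^{-\mu})$. We run gradient descent for the inner product $\langle V,V'\rangle=\frac1h\sum_jv_j\cdot v_j'$, whose norm we denote by $\|\cdot\|$. Thus
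$$v_j(t+1)=v_j(t)+\eta\,E[g\,\gamma_j\,z],\qquad g=\frac1{1+e^{\mu}},\qquad \gamma_j=1+ya_j\psi'(v_j\cdot z)\in[1/K,2].\tag{1}$$
Differentiating twice shows that $L$ is $S$-smooth with $S=\big((1+\beta)^2/4+\sup|\psi''|\big)E|z|^2$. We assume $1/K\le\eta\le1/S$.

**Reconstruction:** For a code $Z$, let $R[Z]$ be the minimum of $E|x-\mathcal D(Z)|^2$ over affine decoders $\mathcal D$. We study $R_t=R[o_t(x)]$. Let $\Sigma=Exx^\top$ have largest eigenvalue $\lambda_1$. The least loss of any scalar code is $R^*=\operatorname{tr}\Sigma-\lambda_1$, attained by the first principal component.

#### 2.1.1 Prerequisites

The assumptions give $\nu\le\sigma\le\varepsilon\delta\le\varepsilon b$ and $p\le\varepsilon^2\delta^4$. In particular, $p\le1/2$, $\Lambda\ge1$, $\eta\le8$ and $|z|\le2K$. On the majority, $1/2\le m\cdot z\le2$. Define
$$H(t)=\min\Big\{\omega+bpt,\ \frac{\log t}{b}\Big\},\qquad T_1=\frac{\omega}{bp},\qquad T_2=\frac{\Lambda}{b^2p}.$$
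Then $p^{-3/4}\le T_1\le T_2\le\Lambda p^{-3/2}$. Since $\log t=\Lambda+\log(pt)\le\Lambda+pt$, we have
$$\delta\log t\le H(t)\qquad(t\ge2).\tag{2}$$

The first lemma uses a comparator argument in the style of Ji & Telgarsky (2018) and Cai et al. (2024).

**Lemma 2.4.** For $t\ge2$,
$$\|V_t\|^2+tL_t\lesssim\min\{\log^2t+pt\log t,\ \ b^{-2}\log^2t\}.$$
Consequently, $\delta\|V_t\|\lesssim H(t)$.

*Proof.* Smoothness gives $L_{s+1}\le L_s-\frac\eta2\|\nabla L_s\|^2$. Let $U=(\bar u,\dots,\bar u)$ and $\chi(a)=\min\{a/K,2a\}$. The bounds on $\psi$ imply
$$\langle\nabla\mu,U\rangle\ge\chi(\bar u\cdot z),\qquad\langle\nabla\mu,V\rangle\le\mu+K.$$
As $\ell$ is decreasing and convex,
$$\langle\nabla L,U-V\rangle\le E\big[\ell'(\mu)\,(\chi(\bar u\cdot z)-K-\mu)\big]\le\bar L-L,$$
where $\bar L=E\ell(\chi(\bar u\cdot z)-K)$. Expanding $\|V_{s+1}-U\|^2$ and summing over $s<t$ yields
$$\|V_t-U\|^2+2\eta tL_t\le\|V_0-U\|^2+2\eta t\bar L+2\eta L_0,$$
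and $L_0\lesssim1$.

First take $\bar u=2K(K+\log t)m$. The integrand of $\bar L$ is at most $1/t$ on the majority and at most $C\log t$ on the minority. This gives the first bound.

Next take $\bar u=2K(K+\log t)(m+2Kf/b)$. Every point satisfies $(m+2Kf/b)\cdot z\ge1/2$, so $\bar L\le1/t$. This gives the second bound.

Thus $\|V_t\|\lesssim\min\{\log t+pt,\ b^{-1}\log t\}$. The last claim follows from (2) and $\delta\le b\le1$. ∎

**Lemma 2.5.** Let $u_t=m\cdot w_t$. Then $u_t\le C\log t$ for $t\ge2$, and $u_t\ge\frac14\log t$ for $t\ge C$.

*Proof.* Jensen's inequality, first over $y$ and then over $\xi$, gives
$$L_t\ge(1-p)\,\ell(u_t)+p\,E[\ell(w_t\cdot z)\mid\text{minority}].\tag{3}$$
Apply the first bound of Lemma 2.4 if $t\le1/p$. Otherwise apply the second, with $b^{-2}\le p^{-1/2}\le\sqrt t$. In both cases $L_t\lesssim t^{-1/3}$. Since $\ell(u)\ge\frac12\min\{1,e^{-u}\}$, the lower bound follows from (3).

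If $pt\le\log t$, then $u_t\le\|V_t\|\lesssim\log t$. Otherwise Lemma 2.4 gives $L_t\lesssim p\log t$. For $u_t\ge0$, (3) and $\ell(a)\ge-a$ give $L_t\ge p(u_t/K-Kb|w_t|)$. As $b|w_t|\lesssim\log t$, the upper bound follows. ∎

We now track the total gradient weight that each group has received:
$$P_t=\eta\sum_{s<t}E[g_s\mathbf 1_{\rm majority}],\qquad Q_t=\eta\sum_{s<t}E[g_s\mathbf 1_{\rm minority}]\le8pt.$$

**Lemma 2.6.** For $t\ge2$ and all $j$,
$$|v_j^\perp(t)-v_j^\perp(0)|\le C\big(bQ_t+\varepsilon H(t)\big),\tag{4}$$
$$f\cdot(w_t-w_0)\ge c\,bQ_t-C\varepsilon H(t).\tag{5}$$

*Proof.* By (1), $u_t-u_0\ge P_t/(2K)-2KQ_t$. Since $u_t\le C\log t$, we get $P_t\lesssim\log t+Q_t$. With (2), this gives
$$\sigma P_t\lesssim\varepsilon\big(H(t)+bQ_t\big).$$
By (1) again, the left side of (4) is at most $2KbQ_t+2\sigma P_t$. The left side of (5) is at least $bQ_t/K-2\sigma P_t$. Substituting the bound on $\sigma P_t$ proves both claims. ∎

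**Lemma 2.7.** Let $V^\perp=(v_1^\perp,\dots,v_h^\perp)$. For $t\ge2$ we have $\|V_t^\perp\|\lesssim H(t)$. Moreover, $|w_t^\perp|\gtrsim H(t)$ in each of the following cases:

- (a) $2\le t\le cT_1$ and $|w_0^\perp|\ge\omega/K$;
- (b) $t\ge CT_1$.

*Proof.* Inequality (4) gives $\|V_t^\perp\|\lesssim\omega+bpt$, and Lemma 2.4 gives $\|V_t^\perp\|\lesssim b^{-1}\log t$.

In case (a), $H(t)\le2\omega$. By (4),
$$|w_t^\perp|\ge\omega/K-C(bpt+\varepsilon\omega)\ge\omega/(2K).$$

In case (b), $t$ exceeds a large constant, so $u_s\gtrsim\log t$ for all $s\in[t/2,t)$. There are two possibilities.

Suppose that $|w_s^\perp|\le u_s/(K^2b)$ for all these $s$. Then $w_s\cdot z\le0$ on the minority. For each such $z$, at least one value of $y$ has $\mu\le0$ and hence $g_s\ge1/2$. Therefore $Q_t\gtrsim pt$, and (5) gives
$$f\cdot w_t\ge c\,bpt-\omega-C\varepsilon H(t).$$
Since $bpt$ is a large multiple of $\omega$, we have $H(t)\le2bpt$, and the right side is $\gtrsim H(t)$.

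Otherwise $|w_s^\perp|\gtrsim b^{-1}\log t$ for some $s\in[t/2,t)$. Apply (4) at time $s$, using $|w_0|\le K$ and $H(s)\le b^{-1}\log t$. This gives $bQ_t\ge bQ_s\gtrsim b^{-1}\log t$. Now (5) gives $f\cdot w_t\gtrsim b^{-1}\log t\ge H(t)$. ∎

It remains to translate weights into reconstruction loss. Let $A=\Sigma(\lambda_1I-\Sigma)\succeq0$, and write $|v|_A^2=v^\top Av$ and $|v|_\Sigma^2=v^\top\Sigma v$.

**Lemma 2.8.** We have $\Sigma=(1-p)mm^\top+N$ with $0\preceq N\preceq C\nu^2I$. For all $v$,
$$c\nu\big(|v^\perp|-C\nu^2|v|\big)\le|v|_A\le C\nu\big(|v^\perp|+\nu^2|v|\big).\tag{6}$$
For $w\ne0$,
$$R[o(x)]-R^*=\frac{|w|_A^2+\lambda_1\operatorname{Var}r}{|w|_\Sigma^2+\operatorname{Var}r}.\tag{7}$$

*Proof.* The decomposition follows from $E\xi=0$ and $p\le\nu^2$. It shows that $\lambda_1\asymp1$ and that all other eigenvalues are at most $C\nu^2$. For $v=am+v^\perp$,
$$|v|_\Sigma^2\ge\tfrac12\big(a^2+E(v\cdot\xi)^2\big)\ge\tfrac12\big(a^2+\tfrac12\nu^2|v^\perp|^2-K\nu^2a^2\big)\ge\tfrac14\nu^2|v|^2.$$
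Hence the other eigenvalues are $\asymp\nu^2$. If $\hat m$ is a top unit eigenvector, it follows that $|v|_A\asymp\nu\,|v-(\hat m\cdot v)\hat m|$. Also
$$\|mm^\top-\hat m\hat m^\top\|_{\rm op}=|\hat m^\perp|=|(N\hat m)^\perp|/\lambda_1\lesssim\nu^2.$$
This proves (6).

The input is symmetric and $r$ is even, so $Ex=0$ and $E[x\,r(x)]=0$. Least squares therefore gives
$$R[o(x)]=\operatorname{tr}\Sigma-\frac{|\Sigma w|^2}{|w|_\Sigma^2+\operatorname{Var}r},$$
which is (7). ∎

### 2.2 Learning phases

**Theorem 2.9.** For all $t\ge C$,
$$R_t-R^*\ \lesssim\ \nu^2\min\Big\{\frac{\omega+bpt}{\log t},\ \frac1b\Big\}^2.$$
The reverse inequality holds for all $t\ge CT_1$. If $|w_0^\perp|\ge\omega/K$, it also holds for $C\le t\le cT_1$.

*Proof.* The right side equals $\nu^2H(t)^2/\log^2t$. We estimate the terms of (7).

If $\psi=0$, then $r=0$. Otherwise Assumption 2.3 and Lemmas 2.4 and 2.7 give
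$$\operatorname{Var}r\le E\big(r(z)-r(m)\big)^2\le\frac1h\sum_jE\big(v_j\cdot(z-m)\big)^2\lesssim\nu^2\big(\|V_t^\perp\|^2+\delta^2\|V_t\|^2\big)\lesssim\nu^2H(t)^2.$$

The denominator of (7) thus lies between $u_t^2/2$ and $u_t^2+C\nu^2(\|V_t\|^2+H(t)^2)$. By Lemmas 2.4 and 2.5 and $\nu\le b$, it is $\asymp\log^2t$.

Finally, $\nu^2|w_t|\le\varepsilon\delta\|V_t\|\lesssim\varepsilon H(t)$. By (6) and Lemma 2.7, $|w_t|_A\lesssim\nu H(t)$, and $|w_t|_A\gtrsim\nu H(t)$ in the two stated ranges. Substituting into (7) completes the proof. ∎

When $\omega\le K$ and $|w_0^\perp|\ge\omega/K$, the theorem gives three regimes.

| Iterations | Order of $R_t-R^*$ |
|---|---|
| $C\le t\le cT_1$ | $\nu^2\omega^2/\log^2t$ |
| $CT_1\le t\le T_2$ | $\nu^2(bpt/\Lambda)^2$ |
| $t\ge\max\{CT_1,T_2\}$ | $\nu^2/b^2$ |

For a single layer, the decrease also holds step by step.

**Theorem 2.10.** Let $h=1$, $\psi=0$ and $\omega=|w_0^\perp|$. Put $T_0=\min\{1/p,\,T_1/\Lambda\}$. There is $c_0=c_0(K)>0$ such that for $2\le t\le c_0T_0$ we have $u_{t+1}>u_t$, and
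$$R_{t+1}<R_t\quad\text{whenever }u_t\ge1.$$
The condition $f\cdot z\ge b$ is not needed here.

*Proof.* As $t\le1/p$, the first bound of Lemma 2.4 gives $|w_t|\lesssim\log t\le\Lambda$. That bound does not use $f$, and it suffices for the proof of (4). Hence
$$|w_t^\perp|\asymp\omega,\qquad\sigma|w_t|\lesssim\varepsilon\omega\le\varepsilon K.$$
It follows that $\Delta_t:=P_{t+1}-P_t\asymp1/(1+e^{u_t})$.

The minority only lowers $u$, so $u_{t+1}\le u_t+2\Delta_t$. This implies $e^{u_{t+1}}\le e^{u_t}+C$. Starting from $u_2\le C$, we obtain $e^{u_t}\lesssim t$ and $\Delta_t\gtrsim1/t$. Since $T_0=\delta/(bp)$, we conclude that $p\lesssim c_0(\delta/b)\Delta_t$.

By (1), the step $D=w_{t+1}-w_t$ satisfies
$$|D-\Delta_tm|\le\sigma\Delta_t+Cp\le\theta\Delta_t,\qquad|D^\perp|\le\sigma\Delta_t+Cbp\le\theta\delta\Delta_t,$$
where $\theta=C(\varepsilon+c_0)$. For small $\theta$, this gives $m\cdot D\ge\Delta_t/2>0$ and $|D|\le2\Delta_t$.

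By (6), $|D|_A\lesssim\nu\theta\delta\Delta_t$ and $|w_t|_A\gtrsim\nu\omega$. Since $\delta\le\omega/\Lambda$,
$$|w_{t+1}|_A\le(1+C\theta\Delta_t/\Lambda)\,|w_t|_A.$$

If $u_t\ge1$, then $|w_t|\lesssim u_t\lesssim\Lambda$, and
$$w_t^\top\Sigma D\ge(1-p)\,u_t\,(m\cdot D)-C\nu^2|w_t||D|\gtrsim u_t\Delta_t.$$
The Cauchy–Schwarz inequality now gives
$$|w_{t+1}|_\Sigma\ge\Big(1+\frac{w_t^\top\Sigma D}{|w_t|_\Sigma^2}\Big)|w_t|_\Sigma\ge(1+c\Delta_t/\Lambda)\,|w_t|_\Sigma.$$
For small $\theta$, the ratio in (7) therefore strictly decreases. ∎

We now specialize to the setting of Schneider (2022). The minority is $z=(-1,0)$ and has mass $p=n^{-1/2}$, the value used in his proofs. The majority is $z=(1,b+\zeta)$, where $\zeta$ is uniform on $[-\sigma,\sigma]$, and we take expectations over this noise. The parameters satisfy
$$\log^{-4}n\le\sigma\le\log^{-3}n,\qquad 0\le b\le\log^{-2}n,\qquad \tfrac12\le\eta\le1.$$
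The initial weights $(\alpha_0,\alpha_1)$ of the single-layer network satisfy $|\alpha_0|<1$ and $1/\log n<|\alpha_1|<1$.

**Corollary 2.11.** In this setting, for large $n$, we have $R_{t+1}<R_t$ for all $20\le t\le c\sqrt n$. If $b\ge C\sigma$, then also:

1. The minimum of $R_t$ over $t\ge20$ is $\asymp\sigma^2$. It is attained between $c\sqrt n$ and $C\sqrt n/b$, hence at $t=n^{1/2+o(1)}$.
2. $R_t-R^*\asymp\sigma^2b^2t^2/(n\log^2n)$ for $C\sqrt n/b\le t\le\sqrt n\log(n)/b^2$.
3. $R_t\asymp\sigma^2/b^2$ for all $t\ge\sqrt n\log(n)/b^2$.

*Proof.* Let $\rho=\sqrt{1+b^2}$. Divide the inputs by $\rho$, multiply the weights by $\rho$, and multiply $\eta$ by $\rho^2$. The outputs are unchanged, and $R_t$ is divided by $\rho^2$.

Take $K=2$, $m=(1,b)/\rho$ and $f=(-b,1)/\rho$. The minority has $m\cdot z=-\rho^{-2}$ and $z^\perp=b\rho^{-2}f$. Further,
$$\nu^2=\frac{\sigma^2}{3\rho^4},\qquad\omega=|\alpha_1-b\alpha_0|\in\Big[\frac1{2\log n},2\Big],\qquad\frac\omega\Lambda\ge\log^{-2}n.$$

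Theorem 2.10 applies with $\log^{-2}n$ in the role of $b$, and then $T_0=\sqrt n$. We have $u_0\ge-1-b$. During the first 20 steps, $u_{t+1}-u_t=\eta/(1+e^{u_t})+o(1)$. This is positive, and it exceeds $0.13$ while $u_t<1$. Thus $u_{20}\ge1$, which proves the decrease.

If $b\ge C\sigma$, Theorem 2.9 applies with $b\rho^{-2}$ in the role of $b$. Here $R^*\asymp\sigma^2$, $T_1\asymp\omega\sqrt n/b$ and $T_2\asymp\sqrt n\log(n)/b^2$. This gives items 2 and 3.

At $t=\lceil T_1\rceil$, the excess loss is $\lesssim\sigma^2\omega^2/\Lambda^2$. For all $t$ beyond a sufficiently large multiple of $T_1$, the lower bound of Theorem 2.9 exceeds this value. Together with the decrease, this gives item 1. ∎

### 2.3 Discussion

In Schneider's setting, the loss rises by a factor of order $b^{-2}\ge\log^4n$ and never recovers.

Some lower bound on $b$ is necessary, although his statement allows $b=0$. In that case $L$ is strictly convex and coercive, and gradient descent converges to $(\log\frac{1-p}p,0)$. This is a top eigenvector of $\Sigma$, so $R_t\to R^*$ and there is no lasting increase.

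We do not determine the late phase for $0<b<C\sigma$. Our bounds on the increase concern its magnitude, and they do not assert growth at each single step.

## 3 Theoretical analysis: arbitrary data

Following Schneider & Prabhushankar (2024), we now decode from class probabilities. In this section, constants may depend on the distribution, but not on $t$, $\eta$ or $W_0$. Matrix norms are operator norms unless marked otherwise.

### 3.1 Model and Definitions

**Data:** Let $(x,y)$ have any distribution on $\mathbb R^d\times\{1,\dots,l\}$ with $E|x|^4<\infty$ and $l\ge2$ classes of positive probability. Let $Y$ be the one-hot label and $\bar x_i$ the mean of class $i$. Put $\Sigma=\operatorname{Cov}(x)$ and $M=\operatorname{Cov}(x,Y)$. Column $i$ of $M$ is $\Pr(y=i)(\bar x_i-Ex)$, and $M\mathbf 1=0$.

**Assumption 3.1 (Data).** The class means are affinely independent, so that $M$ has rank $l-1$. Either $Ex=0$ or the classes are balanced.

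**Network, loss and optimization:** The network computes $q=\operatorname{softmax}(W^\top x)$. We run gradient descent on $L=-E\log q_y$, with $\|W_0\|\le1$ and $\eta\le1/\|Exx^\top\|$.

**Reconstruction:** Besides $R[Z]$, we consider the loss of the best measurable decoder, $R^{\rm all}[Z]=E|x-E[x\mid Z]|^2$.

Let $\Pi$ be the orthogonal projector onto the range of $M$. Write $\Sigma$ in blocks, with index 1 for this range and index 2 for its orthogonal complement. Define
$$R_\Pi=\operatorname{tr}\big((I-\Pi)\Sigma\big),\qquad\Gamma=\operatorname{tr}\big(\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big).$$
The block $\Sigma_{11}$ is invertible, because $\operatorname{Var}(v\cdot x)=0$ implies $M^\top v=0$.

We have $\Gamma>0$ unless the range of $M$ is invariant under $\Sigma$. For two classes, the only exception is that $\bar x_1-\bar x_2$ is an eigenvector of $\Sigma$.

#### 3.1.1 Prerequisites

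**Lemma 3.2.** Every code $Z\in\mathbb R^l$ with $\|Z-M^\top x\|_{L^2}\le\kappa$ satisfies
$$R[Z]\le R_\Pi-\Gamma+C(\kappa+\kappa^2).$$

*Proof.* The codes $M^\top x$ and $\Pi x$ are linear functions of each other. Least squares therefore gives
$$R[M^\top x]=\operatorname{tr}\big(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big)=R_\Pi-\Gamma.$$
Fix an optimal affine decoder for $M^\top x$, apply it to $Z$, and use the triangle inequality in $L^2$. ∎

**Lemma 3.3.** Let $q$ be any classifier with values in the probability simplex, and put $G=\operatorname{Cov}(x,q-Y)$. Let $s_M$ be the least nonzero singular value of $M$. Then
$$R[q]\ge R_\Pi-\frac{\operatorname{tr}\Sigma}{s_M}\,\|G\|.$$
If $x$ is Gaussian and $q=\operatorname{softmax}(W^\top x)$, the same bound holds for $R^{\rm all}[q]$.

*Proof.* The claim is trivial if $\|G\|\ge s_M$. Otherwise $B=\operatorname{Cov}(x,q)=M+G$ has rank at least $l-1$. Since $B\mathbf 1=0$, its rank is exactly $l-1$. Let $\Pi_B$ be the orthogonal projector onto its range.

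The optimal affine reconstruction is $Ex+B\operatorname{Cov}(q)^+(q-Eq)$. It lies in $Ex+\operatorname{range}B$, so
$$R[q]\ge\operatorname{tr}\big((I-\Pi_B)\Sigma\big)\ge R_\Pi-\|\Pi-\Pi_B\|\operatorname{tr}\Sigma.\tag{8}$$
As the two projectors have equal rank,
$$\|\Pi-\Pi_B\|=\|(I-\Pi_B)\Pi\|=\|(I-\Pi_B)MM^+\|=\|(I-\Pi_B)GM^+\|\le\|G\|/s_M.$$

For the Gaussian case, let $J=I-\mathbf 1\mathbf 1^\top/l$. The codes $q$ and $JW^\top x$ determine each other. By Gaussian conditioning, $E[x\mid q]-Ex$ lies in $\operatorname{range}(\Sigma WJ)$, which has dimension at most $l-1$. This space contains the range of $B=\operatorname{Cov}(E[x\mid q],q)$, and so equals it. Thus (8) also holds for $R^{\rm all}[q]$. ∎

### 3.2 Learning phases

**Theorem 3.4.** Under Assumption 3.1, the following hold for $t\ge1$.

(a) If $\|W_0\|\le\eta t\le1$, then
$$R[q_t]\le R_\Pi-\Gamma+C\Big(\eta t+\frac{\|W_0\|}{\eta t}\Big).$$

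(b) If $Ex=0$, then
$$R[q_t]\ge R_\Pi-\frac C{\sqrt{\eta t}}.$$

(c) If $\inf L=0$, as for separable data, then
$$R[q_t]\to R[Y]=R_\Pi+E|\Pi(x-\bar x_y)|^2.$$

(d) If $x$ is a centered Gaussian, with any labeling rule, then (a) and (b) hold for $R^{\rm all}$. If in addition $\Gamma=0$ and $W_0=0$, then $R^{\rm all}[q_t]\ge R_\Pi$ for all $t$, with equality for all large $t$.

*Proof.* (a) Let $\tau=\eta t$. The gradient $\nabla L(W)=E[x(q-Y)^\top]$ is bounded and Lipschitz in $W$. Assumption 3.1 gives $\nabla L(0)=-M$. Hence $\|W_s\|\le C\tau$ for $s\le t$, and
$$\|W_t-\tau M\|\le\|W_0\|+C\tau^2.$$
Uniformly in $o$, we have $\operatorname{softmax}(o)=(\mathbf 1+Jo)/l+O(|o|^2)$. Also $JM^\top=M^\top$. Since $E|x|^4<\infty$, the code $Z=(lq_t-\mathbf 1)/\tau$ satisfies
$$\|Z-M^\top x\|_{L^2}\le C(\tau+\|W_0\|/\tau).$$
As $R[Z]=R[q_t]$, Lemma 3.2 proves the claim.

(b) The loss is convex and $1/\eta$-smooth. The gradient step is therefore nonexpansive, so $\|\nabla L(W_t)\|_F$ is nonincreasing. Summing the descent inequality gives $\|\nabla L(W_t)\|_F^2\le2L_0/(\eta t)$. For centered inputs $G=\nabla L(W_t)$, and Lemma 3.3 applies.

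(c) Every classifier satisfies $E|q-Y|^2\le2E(1-q_y)\le2L$. The first $l-1$ coordinates of $Y$ have an invertible covariance matrix. So the least-squares formula is Lipschitz in $L^2$ on simplex-valued codes near $Y$. As $R[\cdot]$ is bounded, every classifier satisfies
$$|R[q]-R[Y]|\le C\sqrt L.\tag{9}$$
The standard convex bound $L_t\le L(U)+\|W_0-U\|_F^2/(2\eta t)$, valid for all $U$, gives $L_t\to0$. Finally, $R[Y]=E|x-\bar x_y|^2$, and $(I-\Pi)(x-\bar x_y)=(I-\Pi)(x-Ex)$.

(d) The first claim follows from $R^{\rm all}\le R$ and the Gaussian case of Lemma 3.3.

If $\Gamma=0$, then $\Pi x$ and $(I-\Pi)x$ are independent. So $\Pi W=W$ implies $(I-\Pi)\nabla L(W)=0$, and by induction $\Pi W_t=W_t$. Thus $q_t$ is a function of $\Pi x$, and $R^{\rm all}[q_t]\ge R_\Pi$.

For large $t$ we have $\|G\|<s_M$. The proof of Lemma 3.3 then shows that $W_tJ$ has rank $l-1$. Hence $q_t$ determines $\Pi x$, and equality holds. ∎

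The argument extends to depth. Consider $q=\operatorname{softmax}(W^\top\Phi(x))$, where $\Phi$ is a composition of residual blocks
$$v\mapsto v+U_k\varphi_k(v;\theta_k)$$
with arbitrary $C^1$ branches $\varphi_k$. Initialize $W$ and all $U_k$ at zero, as in Zhang et al. (2019), and the $\theta_k$ arbitrarily. Train all parameters by gradient descent.

**Corollary 3.5.** On every finite dataset satisfying Assumption 3.1, such a network has $R[q_0]=\operatorname{tr}\Sigma$ and
$$R[q_t]\le R_\Pi-\Gamma+C\eta t\qquad\text{for }1\le t\le c/\eta,$$
$$R[q_t]\ge R_\Pi+E|\Pi(x-\bar x_y)|^2-C\sqrt{L_t}\qquad\text{for all }t.$$
Here the constants also depend on the architecture and the initial $\theta_k$.

*Proof.* The code $q_0$ is constant, which gives the first claim.

The gradient is bounded on the unit ball around the initial parameters. So for $\tau=\eta t\le c$, all iterates up to time $t$ stay within $C\tau$ of the initial point. Along these iterates, $\Phi(x)=x+O(\tau)$ and $q=\mathbf 1/l+O(\tau)$. Therefore
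$$\nabla_WL=E[\Phi(x)(q-Y)^\top]=-M+O(\tau).$$
The logits at time $t$ are thus $\tau M^\top x+O(\tau^2)$, and the proof of Theorem 3.4(a) applies.

The last inequality follows from (9). ∎

### 3.3 Discussion

Take centered data with $\Gamma>0$, a small learning rate and $W_0=0$. By Theorem 3.4, the loss starts at $\operatorname{tr}\Sigma>R_\Pi$. It is at most $R_\Pi-3\Gamma/4$ for $1\le t\le c/\eta$, and at least $R_\Pi-\Gamma/4$ for all $t\ge C/\eta$. Neither separability nor a saturated softmax is required. For Gaussian inputs, no decoder can undo the rise, and part (d) shows that $\Gamma>0$ is exactly the condition for a lasting rise.

In the data of Schneider & Prabhushankar (2024), each class owns a block of $d/l$ attributes. A sample equals $1$ or $k$ on its block, with equal probability, and zero elsewhere. Their constant initialization produces the same probabilities as $W_0=0$. Per attribute, they obtain the successive levels $\Omega(k^2/l)$, $O(k^2/l^2)$ and $\Omega(k^2/l)$.

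For a sample of strength $v\in\{1,k\}$, we have $(I-\Pi)x=(v/l)\mathbf 1$. Parts (a) and (c) therefore recover these levels with explicit constants:
$$\frac{\operatorname{tr}\Sigma}d=\frac{k^2+1}{2l}-\frac{(k+1)^2}{4l^2},\qquad\frac{R_\Pi}d=\frac{(k-1)^2}{4l^2},\qquad\frac{R[Y]}d=\frac{(k-1)^2}{4l}.$$
They also track how the length of the early phase depends on $d$, $l$ and $k$, which we leave inside the constants.

## 4 Related Work

The reconstruction measure, the prototype picture and the split into a majority and a few are due to Schneider (2022). Schneider & Prabhushankar (2024) introduced the multi-class analysis with softmax outputs. These two papers are the closest to ours. Spiridonov et al. (2026) measure reconstruction layer by layer in trained networks.

Delayed learning of minorities is studied by Bachoc et al. (2025) and Lezane et al. (2026). LaBonte & Muthukumar (2026) analyze how two-layer networks prioritize a spurious feature. Soudry et al. (2018) and Ji & Telgarsky (2018) established the logarithmic growth and slow directional convergence of logistic regression. Xiao & Jia (2026) describe its path from a large initialization. These works concern classification losses and weights, whereas our bounds concern the reconstruction loss.

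Several of our tools have precedents. The conditions on the activation follow Cai et al. (2024). Lyu et al. (2021) used symmetric data to relate leaky ReLU networks to linear classifiers. The distinction in Section 3 between a model's weights and the covariance of inputs with outputs is the distinction between filters and patterns in Haufe et al. (2014). The Gaussian step in Lemma 3.3 is in the spirit of Brillinger (1982).

## 5 Conclusions

For a majority and a few contradicting samples, we determined when the reconstruction loss turns, how fast it rises and where it settles. For softmax outputs, we showed that the fall and rise are generic, because the class means move from the encoder to the decoder.

The first result assumes symmetric classes, affine decoders and fixed output weights. For deep networks, the second guarantees a rise only once the training loss is small. Reconstruction from hidden layers is not covered by either result.
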